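\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inter}{int}

\title{On the stability of tensor complementarity problems\\
under perturbations of the cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An isolated solution of a \emph{tensor complementarity problem} (TCP) survives small
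perturbations if its topological index is nonzero. For a fixed cone this condition is not
necessary. We show that it becomes necessary when the cone is counted among the data.
Specifically, consider a symmetric tensor, an arbitrary closed convex pointed cone, and an
isolated solution at which the tensor form and the complementary vector are nonzero. This
solution survives all small joint perturbations of the cone, the vector and the tensor if and
only if its index is nonzero. For an arbitrary tensor and an arbitrary complementary vector, the
same equivalence holds once the problem is padded with zeros to twice its dimension. Both
statements appear to be new already for matrices. We also give a solution of index zero that
survives every small perturbation of the cone alone, and of the vector and the tensor alone.
\end{abstract}

\section{Introduction}

Complementarity problems are a standard model of optimality and equilibrium, and the behavior of
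their solutions under changes of the data is one of the oldest parts of their theory. Accounts of
the linear and the nonlinear problem can be found in \cite{CPS,FP}.

The \emph{tensor complementarity problem} (TCP) replaces the matrix of the \emph{linear
complementarity problem} (LCP) by a tensor. Its solvability has been studied for many structured
tensors (e.g., \cite{BHW,Gow,SQ}), it models multi-player games \cite{HQ}, and continuity
properties of its solution map are given in \cite{BHL,Hieu}. Yu, Ling and He \cite{YLH} posed the
TCP over a general cone and treated the cone itself as a parameter. For $K$-regular tensors they
proved that the solution map is upper semicontinuous jointly in the cone, the vector and the
tensor. They then asked whether a perturbed problem has a solution near a given isolated
solution. For a fixed cone and under a second-order condition, they bounded the distance to such
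solutions when they exist.

The classical way to obtain a nearby solution is to show that the given one has nonzero index
\cite{Ha,GP94}, \cite[Chapter~5]{FP}. For a fixed cone, stability depends on finer covering
properties than the index; see \cite{GP92} for the LCP. This leaves three questions: i) which
isolated solutions are stable in the full parameter space of \cite{YLH}? ii) does the answer
depend on the structure of the cone or on the order of the tensor? iii) can joint stability be
tested by moving the cone and the remaining data separately?

Our main result, Theorem~\ref{main}, answers these questions for symmetric tensors at solutions
$\bar x$ with $\A\bar x^m\ne0$ and $\A\bar x^{m-1}+q\neq0$. Such a solution is stable exactly when
its index is nonzero, for every order and every closed convex pointed cone. No strict
complementarity, smoothness or semialgebraicity is assumed. Thus no existence argument that is
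robust in the cone can certify more of these solutions than degree theory does.
Theorem~\ref{padded} gives the same criterion for all tensors, and without the second condition,
after the problem is padded with zeros to dimension $2n$. Example~\ref{example} answers iii) in
the negative.

The closest converse to degree theory is O'Neill's theorem \cite{ON}, by which a fixed point of
index zero is removed by a small continuous perturbation. Govindan and Wilson \cite{GW} proved a
version for games in which redundant strategies may be added; see also \cite{Pahl}.
Theorem~\ref{padded} is of this kind. In Theorem~\ref{main} nothing may be added, and two
obstacles appear. First, the tensor has finitely many entries, while moving the cone contributes
only the gradient of a function, and Morse theory shows that a zero of index zero need not be
removable among gradient fields. Second, that function must be convex. We overcome the first
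obstacle with Wilson's plugs \cite{Wil} and an averaging argument in the manner of Sullivan
\cite{Sul}. The principle that a nonzero skew part gives flexibility is known in symplectic
topology \cite{LS,Pol}. We overcome the second by flattening the problem near the solution
without losing convexity and without creating solutions elsewhere.

The paper is arranged as follows. Section~\ref{model} describes the model. Section~\ref{prelim}
defines stability and the index and reduces the problem to a section of the cone.
Section~\ref{exist} treats general tensors. Section~\ref{stab} contains the topological
construction and the main theorem, and Section~\ref{concl} closes with what remains open.

\section{The Model and Notation}\label{model}

Let $\mathcal T_{m,n}$, $m\ge2$, be the space of real tensors $\A=(a_{i_1\ldots i_m})$ of order $m$
and dimension $n$, and put
\[
(\A x^{m-1})_i:=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad
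\A x^m:=\ip{x}{\A x^{m-1}}.
\]
A tensor is \emph{symmetric} if its entries do not change when the indices are permuted. Every
homogeneous polynomial map of degree $m-1$ has the form $\A x^{m-1}$, and small maps come from
small tensors.

Let $\mathcal K_n$ be the set of nonzero closed convex pointed cones in $\R^n$, with the metric
\[
\delta(K_1,K_2):=\max\Big\{\sup_{x\in K_1,\,|x|\le1}\dist(x,K_2),\
\sup_{x\in K_2,\,|x|\le1}\dist(x,K_1)\Big\}.
\]
We write $\Pi_C$ for the projection onto a closed convex set $C$. If $\delta(K_j,K)\to0$, then
$\Pi_{K_j}\to\Pi_K$ uniformly on bounded sets \cite[Chapter~4]{RW}. For
$(K,q,\A)\in\mathcal K_n\times\R^n\times\mathcal T_{m,n}$, the problem ${\rm TCP}(K,q,\A)$ is to
find $x$ with
\[
x\in K,\qquad w:=\A x^{m-1}+q\in K^*,\qquad \ip{x}{w}=0,
\]
where $K^*$ is the dual cone. The following assumption is in force throughout.

\begin{assum}\label{standing}
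The point $\bar x$ is an isolated solution of ${\rm TCP}(K,q,\A)$, and $\A\bar x^m\ne0$.
\end{assum}

Since $\ip{q}{\bar x}=-\A\bar x^m$, the last condition says that $\ip{q}{\bar x}\neq0$. It holds at
every nonzero solution when $\A$ is $K$-regular in the sense of \cite{YLH}, that is,
$\A x^m\ne0$ on $K\setminus\{0\}$. We put $\bar w:=\A\bar x^{m-1}+q$.

A \emph{field} is a continuous $1$-form, identified with a vector field by an inner product. A
point $x$ of a convex set $C$ is \emph{stationary} for a field $V$ on $C$ if
$\ip{V(x)}{x'-x}\ge0$ for all $x'\in C$. This depends only on the part of $C$ near $x$. A function
is $C^{1,1}$ if its gradient is Lipschitz, and inequalities for its Hessian are meant almost
everywhere. We write $B[v]$ for $\ip{Bv}{v}$, and $\deg V$ for the local degree at an isolated
zero, with the value $1$ in dimension zero.

\section{Definitions and Lemmas}\label{prelim}

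\begin{definition}
The solution $\bar x$ is \emph{stable} if, for every neighborhood $\mathcal U$ of $\bar x$, the
problem ${\rm TCP}(K',q',\A')$ has a solution in $\mathcal U$ for all $(K',q',\A')$ close enough to
$(K,q,\A)$ in $\mathcal K_n\times\R^n\times\mathcal T_{m,n}$.
\end{definition}

\begin{definition}
The \emph{index} $\ind(V,C)$ of an isolated stationary point $x_0$ of $V$ on a closed convex set
$C$ is the local degree of the normal map $v\mapsto V(\Pi_Cv)+v-\Pi_Cv$ at its zero $x_0-V(x_0)$.
We write $\ind(\bar x)$ for the index of $\bar x$ for the field $\A x^{m-1}+q$ on $K$.
\end{definition}

The projection $\Pi_C$ maps the zeros of the normal map bijectively onto the stationary points.
The homotopy and product properties of the degree \cite[Section~2.1]{FP} therefore give the
following rules.
\begin{itemize}
\item[(I1)] Let $x_0$ be the only stationary point in a compact neighborhood $N$. Let $V'$ be
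uniformly close to $V$ on $N$, and let $\Pi_{C'}$ be close to $\Pi_C$ on bounded sets. If
$\ind(V,C)\ne0$, then $V'$ has a stationary point on $C'$ in $N$. Whenever there is exactly one
such point, its index is $\ind(V,C)$.
\item[(I2)] The index is unchanged by continuous deformations of the field, the set and the inner
product during which $x_0$ remains the only stationary point in a fixed neighborhood. This applies
when the field and the set are transported by a continuous family of $C^1$ diffeomorphisms that fix
$x_0$ and keep the set convex.
\item[(I3)] The index is multiplicative under products. It equals $\deg V$ if $C$ is the whole
space, and it equals $1$ for the constant field $1$ on $[0,\infty)$.
\end{itemize}

We first eliminate the radial direction. Put
\[
\sigma(x):=\ip{q}{x}/\ip{q}{\bar x},\qquad H:=\{x\mid\sigma(x)=1\},\qquad C:=K\cap H.
\]
For $(q',\A')$ near $(q,\A)$, the \emph{section field} $V'$ is the restriction to $H$, near
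$\bar x$, of the $1$-form
\[
W'(x):=\A'x^{m-1}-\frac{\A'x^m}{\ip{q'}{x}}\,q'.
\]
We write $V$ for the section field of $(q,\A)$. If $q'=q$, the second term restricts to zero.
Every affine map on $H$ is the restriction of a linear map. Hence any small affine field can be
added to $V$ by keeping $q$ and taking
\begin{equation}\label{affine}
\A'x^{m-1}=\A x^{m-1}+\sigma(x)^{m-2}Mx
\end{equation}
with a small matrix $M$. We also note that, for any $K'\in\mathcal K_n$,
\begin{equation}\label{dual}
\text{if }\ip{w}{\cdot}\ge0\text{ on }K'\cap H\text{ with equality at some }x\in K'\cap H,
\text{ then }w\in K'^*.
\end{equation}
Indeed, for $x'\in K'$ and small $s>0$, the point $x+sx'$ is a positive multiple of a point of
$K'\cap H$.

\begin{lemma}\label{section}
\begin{itemize}
\item[\rm(i)] For all data near $(K,q,\A)$, the map $x\mapsto x/\sigma(x)$ matches the solutions of
${\rm TCP}(K',q',\A')$ near $\bar x$ with the stationary points of $V'$ on $K'\cap H$ near $\bar x$.
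\item[\rm(ii)] $\ind(\bar x)=\sgn(\A\bar x^m)\ind(V,C)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write a point near $\bar x$ as $tx$ with $x\in H$. Complementarity means
$t^{m-1}\A'x^m=-\ip{q'}{x}$, which determines $t$ near $1$. For this $t$ the complementary vector is
$t^{m-1}W'(x)$, and it is orthogonal to $x$. By \eqref{dual}, it lies in $K'^*$ exactly when $x$ is
stationary.

(ii) For $|\tau|\le1/2$, $\xi\in C-\bar x$ and $s\in[0,1]$, let
$\Gamma_s(\tau,\xi):=\bar x+\tau\bar x+(1+s\tau)\xi$. The image of $\Gamma_1$ is a neighborhood of
$\bar x$ in $K$. For $s>0$ the image of $\Gamma_s$ is an affine copy of it, and for $s=0$ it is a
cylinder over $C$. All these sets are convex. By (I2) we may compute $\ind(\bar x)$ on the cylinder
from the pullback of the field under $\Gamma_1$, which is
\[
\big((1+\tau)^{m-1}\A(\bar x+\xi)^m-\A\bar x^m,\ \ (1+\tau)^mV(\bar x+\xi)\big).
\]
The second component forces $\xi=0$ at a stationary point. We may therefore deform the factor
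$(1+\tau)^m$ to $1$ and, in the first component, $\xi$ to $0$. Now apply (I3).
\end{proof}

For the next two lemmas, let $(y,z)$ be affine coordinates on $H$ with origin $\bar x$ and
$z\in\R$, such that $C\subset\{z\ge0\}$. Write $V=(V_y,V_z)$. For $\kappa>0$ put
\begin{equation}\label{envelope}
D:=\{(y,z)\mid z\ge\kappa|y|\},\qquad h(y):=\min\{z+\kappa|y-\xi|\mid(\xi,z)\in C\}.
\end{equation}
Then $h$ is convex and $\kappa$-Lipschitz, $0\le h(y)\le\kappa|y|$, and $\epi h=C+D$.

\begin{lemma}\label{inside}
Let $C'\subset H$, $x\in C'+D$, and let $v=(v_y,v_z)$ satisfy $|v_y|<\kappa v_z$. If
$\ip{v}{x'-x}\ge0$ for all $x'\in C'$, then $x\in C'$.
\end{lemma}

\begin{proof}
Write $x=x'+d$ with $x'\in C'$ and $d\in D$. Then $\ip{v}{d}\le0$, so $d=0$.
\end{proof}

The following lemma turns a local perturbation of $h$ into a perturbation of the whole cone. It
uses $\bar x\in C$, but not that $\bar x$ is a solution.

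\begin{lemma}\label{patch}
Suppose that $|V_y|<\kappa V_z$ on $N:=\{|y|\le r,\ |z|\le r\}$. Let fields $V_j$ converge
uniformly to $V$ on $N$, and let convex functions $h_j$ converge uniformly to $h$ on $\{|y|<2r\}$.
Suppose that $V_j$ has no stationary point on $\epi h_j$ in $N$. Then, for every $\delta_0>0$ and
all large $j$, there is a polyhedral $K_j\in\mathcal K_n$ with $\delta(K_j,K)<\delta_0$ such that
$V_j$ has no stationary point on $K_j\cap H$ in $N$.
\end{lemma}

\begin{proof}
Enlarging a compact base of $K$ gives $K^\sharp\in\mathcal K_n$ with
$K\setminus\{0\}\subset\inter K^\sharp$ and $\delta(K^\sharp,K)<\delta_0/2$. Let $\mathcal L_j$ be the
set of linear functionals that are given on $H$ by
\[
z-h_j(\eta)-\ip{\zeta}{y-\eta},\qquad |\eta|\le3r/2,\quad\zeta\in\partial h_j(\eta),
\]
and let $K_j:=\{x\in K^\sharp\mid\ell(x)\ge0\text{ for all }\ell\in\mathcal L_j\}$. Over
$\{|y|<3r/2\}$, the set $K_j\cap H$ coincides with $K^\sharp\cap\epi h_j$.

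The sets $\mathcal L_j$ are uniformly bounded for large $j$. A limit $\ell$ of functionals
$\ell_j\in\mathcal L_j$ is nonnegative on $C+D$ and vanishes at some point $x+d$ with $x\in C$ and
$d\in D$. It therefore vanishes at $x$, and $\ell\in K^*$ by \eqref{dual}. All members of
$\mathcal L_j$ equal $1$ on the coordinate vector $e$ of the $z$-axis. Hence there are $\eps_j\to0$
such that, for large $j$,
\begin{equation}\label{almost}
x+\eps_j|x|e\in K_j\qquad\text{for all }x\in K.
\end{equation}
In particular $\delta(K_j,K)<\delta_0$ for large $j$.

Suppose that $x_j\in N$ is stationary for $V_j$ on $K_j\cap H$ for infinitely many $j$, and pass to
a limit $x^*\in\epi h$. By \eqref{almost}, $\ip{V(x^*)}{x-x^*}\ge0$ for all $x\in C$.
Lemma~\ref{inside} gives $x^*\in C\subset\inter K^\sharp$. So $x_j$ is stationary on $\epi h_j$ for
large $j$, a contradiction. Finally, having no stationary point in the compact set $N$ is an open
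condition on the cone, and polyhedral cones are dense in $\mathcal K_n$.
\end{proof}

\section{Existence of Nearby Solutions}\label{exist}

Rule (I1) gives the classical sufficient condition \cite{Ha,GP94}, now with a variable cone.

\begin{proposition}\label{suff}
If $\ind(\bar x)\ne0$, then $\bar x$ is stable.
\end{proposition}

The \emph{padded problem} is the TCP in $\R^{2n}$ with cone $K\times\{0\}$, vector $(q,0)$, and the
tensor obtained from $\A$ by setting all new entries to zero. Its solutions are the points $(x,0)$
with $x$ a solution of the original problem. We shall use Hopf's theorem \cite[Chapter~5]{Hir}: a
nowhere vanishing vector field of degree zero on the boundary of a ball extends to the ball without
zeros.

\begin{theorem}\label{padded}
Let $K\in\mathcal K_n$ and $\A\in\mathcal T_{m,n}$ be arbitrary. Under
Assumption~\ref{standing}, the point $(\bar x,0)$ is a stable solution of the padded problem if and
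only if $\ind(\bar x)\ne0$.
\end{theorem}

\begin{proof}
The normal map of the padded problem is the product of the original one and the identity. So
padding preserves the index, and sufficiency follows from Proposition~\ref{suff}.

Suppose that $\ind(\bar x)=0$. Identify $H$ with $\R^{n-1}$, with origin $\bar x$ and variable
$\xi$, and write $\Pi=\Pi_C$. Fix a small $r>0$ such that $0$ is the only stationary point of $V$
on $C$ with $|\xi|\le r$. By Lemma~\ref{section}, the normal map $\mathcal N$ of $(V,C)$ has local
degree zero. Hopf's theorem, applied on small balls, gives continuous maps $\varphi_j$ with
$|\varphi_j|\le1/j$ such that $\mathcal N+\varphi_j$ has no zero on $\{v\mid|\Pi v|\le r\}$. On this
closed set $|\mathcal N(v)|\to\infty$ as $|v|\to\infty$, so $|\mathcal N+\varphi_j|$ has a positive
lower bound there.

For $\gamma>0$ let $v_\gamma(\xi):=\Pi\xi+(\xi-\Pi\xi)/\gamma$. Then $\Pi v_\gamma(\xi)=\Pi\xi$, and
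\[
V(\xi)+\frac{\xi-\Pi\xi}{\gamma}+\varphi_j(v_\gamma(\xi))
=(\mathcal N+\varphi_j)(v_\gamma(\xi))+V(\xi)-V(\Pi\xi).
\]
A zero with $|\xi|\le r$ would satisfy $|\Pi\xi|\le r$ and $|\xi-\Pi\xi|=O(\gamma)$. The right side
shows that there is none for small $\gamma$. After smoothing, we obtain $\gamma_j\to0$ and smooth
maps $\chi_j$ with $|\chi_j|\le2/j$ such that
\begin{equation}\label{nozero}
V(\xi)+(\xi-\Pi\xi)/\gamma_j+\chi_j(\xi)\ne0\qquad\text{for }|\xi|\le r.
\end{equation}

We now let the cone simulate $\chi_j$. The hyperplane of the padded problem has coordinates
$y=(\xi,t)\in\R^{n-1}\times\R^{n-1}$ and $z\in\R$, and the section of its cone is
$C\times\{0\}\times\{0\}$. Fix a small $\eta>0$. On $\{|\xi|\le4r,\ |t|\le3/(\eta j)\}$ define
$\Phi_j$ by
\[
\eta\Phi_j(\xi,t):=\frac{\dist(\xi,C)^2}{2\gamma_j}+\frac{|\xi|^2+|t|^2}{2j}
+\frac{\mu_j}{2}|\eta t-\chi_j(\xi)|^2,
\]
where $\mu_j\in(0,1)$ is so small that $\Phi_j$ is convex. The fields
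\[
V_j:=\big(V(\xi)+\eta t-\xi/j,\ -t/j,\ \eta\big)
\]
converge to $(V(\xi)+\eta t,0,\eta)$. By \eqref{affine}, they and their limit are section fields
of tensors within $O(\eta+1/j)$ of the padded tensor. Choose $\kappa$ so that all these fields
satisfy the inequality $|V_y|<\kappa V_z$ on $N=\{|y|\le r,|z|\le r\}$. Define $h_j$ by
$\epi h_j=\epi\Phi_j+D$. We have $\Phi_j\ge0$ and $\Phi_j\to0$ uniformly on the part of
$C\times\{0\}$ in its domain, and points at which $\Phi_j$ stays bounded approach $C\times\{0\}$.
Hence $h_j\to\kappa\dist(\cdot,C\times\{0\})=h$ uniformly on $\{|y|<2r\}$.

Suppose that $(\xi,t,z)\in N$ is stationary for $V_j$ on $\epi h_j$. By Lemma~\ref{inside} it lies
in $\epi\Phi_j$. Thus $z=\Phi_j(\xi,t)$, and $(\xi,t)$ is stationary for
$(V_j)_y+\eta\nabla\Phi_j$ on the domain of $\Phi_j$. The $t$-component of this field is
$\mu_j\eta(\eta t-\chi_j(\xi))$, which forces $\eta t=\chi_j(\xi)$. The $\xi$-component is then the
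left side of \eqref{nozero}, and it must vanish. This is a contradiction.

By Lemmas~\ref{patch} and~\ref{section}, some problem within $O(\eta)$ of the padded one has no
solution in a neighborhood of $(\bar x,0)$ that does not depend on $\eta$. Letting $\eta\to0$
completes the proof.
\end{proof}

\section{Topological Properties and Stability}\label{stab}

The additional variables allowed us to imitate an arbitrary nonlinear perturbation. In the original
dimension we have only gradients and affine fields at our disposal, and the gradients must respect
convexity. We show that these are enough when the tensor is symmetric.

\subsection{Topological properties}

We use the disc theorem \cite{Pal}, \cite[Chapter~8]{Hir} in the following form. Take two finite
families, indexed by the same set, of disjoint smooth embeddings of a compact convex $p$-dimensional
body into an open ball of $\R^p$, $p\ge2$. If corresponding embeddings have the same orientation,
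then a compactly supported diffeomorphism of the ball carries the first family to the second.

\begin{lemma}\label{plug}
Let $Q'\subset Q$ be closed balls about $0$ in $\R^p$, $p\ge1$. Let $g$ be $C^1$ on a neighborhood
of $Q$, with $0$ as its only critical point and $\deg\nabla g=0$. Then there are a smooth vector
field $X$, a smooth function $k$ on $\R^p$ and a skew-symmetric matrix $\Omega$ such that
\[
|X-\nabla g|\le\tfrac12|\nabla g|\ \text{ on }Q\setminus Q',\qquad
\ip{X(a)}{\nabla k(a)+\Omega a}>0\ \text{ for all }a\in Q.
\]
\end{lemma}

\begin{proof}
Take closed balls $Q_0\subset\inter Q'$ and $Q_1$ about $0$, with $Q_1$ slightly larger than $Q$.
Hopf's theorem and smoothing give a smooth field $X$ without zeros on $Q_1$ such that
$|X-\nabla g|\le\frac12|\nabla g|$ outside $Q_0$. Outside $Q_0$, the function $g$ increases along
$X$ at a rate bounded away from zero. Hence a forward orbit that stays in $Q_1$ visits $Q_0$ at
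arbitrarily late times.

\emph{Step 1.} We claim that, after changing $X$ in $\inter Q'$, there are a compact set
$P\subset Q'$, a smooth function $k_0$ and a skew-symmetric $\Omega$ with the following properties.
Every forward orbit that does not reach $\partial Q_1$ has its limit set in $P$, and
\[
\theta(a):=\ip{X(a)}{\nabla k_0(a)+\Omega a}>0\qquad\text{on }P.
\]
If $p\le2$, every orbit reaches $\partial Q_1$, and we take $P=\emptyset$. This is clear for $p=1$.
For $p=2$ the Poincar\'e--Bendixson theorem would otherwise give a closed orbit, which would
enclose a zero.

Let $p\ge3$. In the closed unit disc $\Delta\subset\R^{p-1}$, with variable $s$, let $T$ be the set
of points within distance $1/8$ of the circle $\{s_1^2+s_2^2=1/4,\ s_i=0\text{ for }i\ge3\}$. We
call $T$ the trap. There are finitely many disjoint embeddings of $\Delta$ into $\inter Q'$,
transverse to $X$, such that every forward orbit from $Q_0$ meets one of their traps. To see this,
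choose compact pieces $S_1,\ldots,S_l$ of transversal hypersurfaces in $\inter Q'$ that together
meet all these orbits, and treat them in turn. For $a\in S_i$, a short forward orbit segment from
$a$ meets the discs already chosen only finitely often. So there is a small disc in the
hypersurface, with $a$ in the interior of its trap, whose images under the flow miss the earlier
discs for an open interval of short positive times. Finitely many such traps cover $S_i$, and we
move their discs by pairwise different times.

Thicken the discs to disjoint flow boxes $\Delta\times[-2,2]\subset\inter Q'$, in which
$X=c_0\partial_t$ with $c_0>0$. Let $\alpha:\Delta\to[0,1]$ be smooth and invariant under rotations
of $(s_1,s_2)$, equal to $1$ on $T$, and supported in a small neighborhood of $T$. Let
$\chi:\R\to[0,1]$ be smooth and even, supported in $\{1/2<|t|<3/2\}$, and equal to $1$ exactly at
$t=\pm1$. In each box replace $X$ by Wilson's plug
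\[
c_0\big[(1-\alpha(s)\chi(t))\,\partial_t
+\sgn(t)\,\alpha(s)\chi(t)\,(s_1\partial_{s_2}-s_2\partial_{s_1})\big].
\]
This field has no zeros, and $\alpha$ is constant along it. An orbit that enters at $(s,-2)$ with
$\alpha(s)<1$ leaves at $(s,2)$, because the rotations in the two halves cancel. An orbit that
enters with $\alpha(s)=1$ never leaves. Any orbit that remains in a box tends to
$\{\alpha=1\}\times\{\pm1\}$. Let $P$ be the union of these sets over all boxes.

Suppose that an orbit stays in $Q_1$ and does not remain in any box. Once it is outside the boxes,
it agrees with an orbit of the old field except during its passages through them. That old orbit
returns to $Q_0$ and then meets a trap, which is a contradiction. This proves the statement about
limit sets.

By the disc theorem, we may transport $X$ by a diffeomorphism supported in $\inter Q'$ so that each
half-box $\Delta\times\{1/2\le\pm t\le3/2\}$ is embedded by a map
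\[
(s,t)\longmapsto a^0+\eta\,\big(s_1,\ \sgn(t)s_2,\ s_3,\ldots,s_{p-1},\ \iota t\big).
\]
Here $\eta>0$ is small, the points $a^0$ are distinct, and $\iota=\pm1$ is chosen to match the
orientation. Let $\Omega$ represent the $1$-form $a_1\,da_2-a_2\,da_1$. On each half-box this form
equals $\eta^2\sgn(t)(s_1\,ds_2-s_2\,ds_1)$ plus the differential of a linear function. Choose
$k_0$ to cancel these differentials. Then $\theta=c_0\eta^2(s_1^2+s_2^2)>0$ on $P$, as claimed.

\emph{Step 2.} Multiply $X$ by a smooth function that is $1$ on $Q$, positive on $\inter Q_1$ and
zero elsewhere. Let $\phi_t$ be the resulting flow. Change $\theta$ outside $Q$ to a smooth function
that is positive on $\partial Q_1$. Every forward orbit in $Q_1$ now has its limit set in
$\{\theta>0\}$. Hence each $a\in Q_1$ has a time $t_a$ with $\int_0^{t_a}\theta(\phi_ta)\,dt>1$. By
continuity and compactness, the times $t_a$ can be taken bounded. Concatenating such orbit
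segments gives a single $t_*$ with $\int_0^{t_*}\theta(\phi_ta)\,dt>0$ for all $a\in Q_1$. Put
\[
k_1(a):=\frac1{t_*}\int_0^{t_*}(t_*-t)\,\theta(\phi_ta)\,dt.
\]
Integration by parts gives
$\theta+\ip{X}{\nabla k_1}=t_*^{-1}\int_0^{t_*}\theta\circ\phi_t\,dt>0$ on $Q$. So $k:=k_0+k_1$ has
the required property.
\end{proof}

Lemma~\ref{plug} gives no bound on $\nabla^2k$, so convexity will allow us to add only a tiny
multiple of $k$. The next proposition flattens a function until every positive multiple is enough,
while keeping a prescribed lower bound on its Hessian.

Call a smooth nondecreasing function $\lambda:[0,\infty)\to[0,1]$ a \emph{$\tau$-slow cutoff at
$t_1$} if it vanishes near $0$, equals $1$ on $[t_1,\infty)$, and satisfies
$|t\lambda'(t)|+|t^2\lambda''(t)|\le\tau$. Such cutoffs exist for all $\tau,t_1>0$: compose a fixed
smooth step with a small multiple of $\log(t/t_1)$.

\begin{proposition}\label{flatten}
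Let $B$ be a nonsingular symmetric operator on a Euclidean space $Y$. Let $U$ be $C^{1,1}$ near
$0$, with $U(0)=0$ and $\nabla^2U\succeq B+\nu I$ for some $\nu>0$. Suppose that $0$ is an isolated
critical point and $\deg\nabla U=0$. Then there are $\nu',L'>0$ with the following property. For
every small $r_1>0$ there are a $C^{1,1}$ function $\widetilde U$, equal to $U$ for $|y|\ge r_1$, a
smooth function $k$ on $Y$ and a skew-symmetric $\Omega$ such that, on $\{|y|\le r_1\}$,
\begin{itemize}
\item[\rm(i)] $\widetilde U(0)=0$, $|\nabla\widetilde U(y)|\le L'|y|$ and
$\nabla^2\widetilde U\succeq B+\nu'I$;
\item[\rm(ii)] $\nabla\widetilde U(y)+c(\nabla k(y)+\Omega y)$ has no zero for any sufficiently
small $c>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $y=(a,b)\in E\oplus F$, where $E$ and $F$ are the negative and the positive spectral subspace
of $B$. All extrema below are taken over small balls that do not depend on $r_1$. The functions
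being minimized are strongly convex, and those being maximized are strongly concave. So, near the
origin, the extremal points are unique, interior and Lipschitz in the parameters, and the optimal
values are $C^{1,1}$.

\emph{Step 1: splitting off the positive directions.} Fix a large $\Lambda\geq1$, greater than the
Lipschitz constant of $\nabla U$, and form the partial sup-convolution (compare \cite{LL})
\[
W(a,\xi):=\max_{d\in F}\{U(a,\xi+d)-\tfrac\Lambda2|d|^2\}.
\]
As a supremum of translates of $U$, it satisfies $\nabla^2W\succeq B+\nu I$. Under the
bi-Lipschitz change of variables $\xi=b-\nabla_bU(a,b)/\Lambda$ we have
$\nabla W(a,\xi)=\nabla U(a,b)$. It follows that $0$ is the only critical point of $W$ near $0$, and
that
\begin{equation}\label{inverse}
U(a,b)=\min_\xi\{W(a,\xi)+\tfrac\Lambda2|b-\xi|^2\}.
\end{equation}
Let $\lambda_1$ be a $\tau$-slow cutoff at $r_1/2$, and define
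\[
J(a,b,\xi):=W(a,\xi)+\tfrac\Lambda2|b-s\xi|^2,\qquad s:=\lambda_1(|(a,b,\xi)|),\qquad
U_1(a,b):=\min_\xi J(a,b,\xi).
\]
If $s\in[0,1]$ were constant, then for $v=(\dot a,\dot b,\dot\xi)$ we would have
\[
\nabla^2J[v]-B[(\dot a,\dot b)]\ge
\nu|\dot a|^2+\nu|\dot\xi|^2+B[\dot\xi]-B[\dot b]+\Lambda|\dot b-s\dot\xi|^2
\ge\tfrac\nu6|v|^2.
\]
The last inequality holds for large $\Lambda$, because $B[s\dot\xi]\le B[\dot\xi]$. The variation
of $s$ changes $\nabla^2J$ by $O(\Lambda\tau)$. Fix $\tau<1$ so small that the lower bound
$\frac\nu8|v|^2$ remains. Then $\nabla^2U_1\succeq B+\frac\nu8I$, $U_1(0)=0$, $\nabla U_1(0)=0$, and
the Lipschitz constant of $\nabla U_1$ is bounded independently of $r_1$.

By \eqref{inverse}, $U_1=U$ for $|y|\ge r_1/2$. Since $s$ vanishes near the origin, there is
$r_2\in(0,r_1/2)$ such that
\[
U_1(a,b)=g(a)+\tfrac\Lambda2|b|^2\quad\text{for }|y|\le r_2,\qquad g(a):=\min_\xi W(a,\xi).
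\]
A critical point of $U_1$ gives a critical point of $J$. With $d=b-s\xi$ we have
$\nabla_bJ=\Lambda(d-\ip{d}{\xi}\nabla_bs)$ and $|\xi||\nabla s|\le\tau<1$. Hence $d=0$ at such a
point, then $\nabla W(a,\xi)=0$, and finally $(a,b,\xi)=0$. Thus $0$ is the only critical point of
$U_1$ in $\{|y|\le r_1\}$, and
\[
\deg\nabla g=\deg\nabla U_1=\deg\nabla U=0.
\]
In particular $E\ne\{0\}$.

\emph{Step 2: flattening the negative directions.} Let $L>0$ be a Lipschitz constant of $\nabla g$,
and put
\[
\psi(a):=\max_{d\in E}\{g(a)-g(a+d)-L|d|^2\}.
\]
The maximizer satisfies $\nabla g(a+d)=-2Ld$. So $|d|\le|\nabla g(a)|/L$, and
$\nabla\psi(a)=\nabla g(a)-\nabla g(a+d)$. Testing with $d=-\nabla g(a)/(3L)$ as well, we obtain
\begin{equation}\label{psi}
|\nabla\psi|\le|\nabla g|,\qquad\psi\ge|\nabla g|^2/(6L).
\end{equation}
The function $\rho(a,b):=\psi(a)+3|g(a)|+|b|^2$ vanishes only at $0$. Let $\lambda$ be a
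$\tau'$-slow cutoff at the minimum of $\rho$ over $\{r_2/2\le|y|\le r_2\}$. Define
\[
\widetilde U:=\lambda(\rho)\,g(a)+\tfrac\Lambda2|b|^2\quad\text{for }|y|\le r_2,\qquad
\widetilde U:=U_1\quad\text{elsewhere}.
\]
Although $\rho$ is only Lipschitz, $\widetilde U$ is $C^{1,1}$, because
\begin{equation}\label{grad}
\nabla(\lambda(\rho)g)=\big(\lambda(\rho)+3\lambda'(\rho)|g|\big)\nabla g
+\lambda'(\rho)\,g\,\nabla(\psi+|b|^2).
\end{equation}
By \eqref{psi}, we have $|g|\le\rho/3$, and $\nabla g$, $\nabla\psi$ and $\nabla\rho$ are
$O(\sqrt\rho)$. Differentiating \eqref{grad} therefore gives
\[
\nabla^2(\lambda(\rho)g)=\lambda(\rho)\nabla^2g+O(\tau'),
\]
with a constant that depends only on $L$. Choose $\nu'\le\nu/16$ with $B|_E+2\nu'I\preceq0$. Then
\[
\lambda(\rho)\nabla^2g\succeq\lambda(\rho)(B|_E+2\nu'I)\succeq B|_E+2\nu'I,
\]
and also $\Lambda I\succeq B|_F+2\nu'I$. So (i) holds for a small fixed $\tau'<1$.

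\emph{Step 3: removing the zeros.} Let $Q=\{|a|\le r_2\}\subset E$, and let $Q'$ be a small ball
about $0$ near which $\lambda(\rho(a,0))$ vanishes. Take $X$, $k$ and $\Omega$ from
Lemma~\ref{plug}, and extend $k$ and $\Omega$ to $Y$ through the projection onto $E$.

For $|y|\le r_2$, the $b$-component of the field in (ii) is $(\Lambda+2\lambda'(\rho)g)b$, which
vanishes only for $b=0$. On $Q\setminus Q'$ we have $\ip{X}{\nabla g}\ge\frac12|\nabla g|^2$ and, by
\eqref{psi}, $|\ip{X}{\nabla\psi}|\le\frac32|\nabla g|^2$. Hence \eqref{grad} gives
\[
\ip{X(a)}{\nabla_a\widetilde U(a,0)}\ge0.
\]
This also holds on $Q'$, where the gradient vanishes. So the field in (ii) has a positive inner
product with $X$ at every point $(a,0)$ with $a\in Q$, for every $c>0$. On the compact set
$\{r_2\le|y|\le r_1\}$ we have $\nabla\widetilde U=\nabla U_1\ne0$, and a small $c$ creates no zero
there. This proves (ii).
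\end{proof}

\subsection{Stability analysis}

Now let $\A$ be symmetric and $\bar w\ne0$. Since $\ip{\bar w}{\bar x}=0\ne\ip{q}{\bar x}$, the
vectors $\bar w$ and $q$ are linearly independent. Put $Y:=\{q,\bar w\}^\perp$, choose $e\perp q$
with $\ip{\bar w}{e}=1$, and write the points of $H$ as $\bar x+y+ze$. Then $z=\ip{\bar w}{x}$, so
$C\subset\{z\ge0\}$. By symmetry, $V=\nabla f$ for
\[
f(y,z):=\tfrac1m\big(\A(\bar x+y+ze)^m-\A\bar x^m\big),\qquad f(0)=0,\quad\nabla f(0)=(0,1).
\]
Let $D$ and $h$ be given by \eqref{envelope} with $\kappa=1$. For small $\eps>0$ put
\[
f_\eps:=f-\eps|y|^2,\qquad B_\eps:=\nabla^2_{yy}f(0)-2\eps I.
\]
Then $B_\eps$ is nonsingular. Define $G_\eps$ near $0$ by $f_\eps(y,G_\eps(y,\ell))=\ell$. It is
smooth in $(\eps,y,\ell)$, and at the origin $\nabla_yG_\eps=0$, $\partial_\ell G_\eps=1$ and
$\nabla^2_{yy}G_\eps=-B_\eps$.

The last lemma makes the boundary smooth and strongly convex without splitting the solution.

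\begin{lemma}\label{smooth}
For every small $r>0$ and all sufficiently small $\eps>0$ there is a $C^{1,1}$ function $U_\eps$ on
$\{|y|\le2r\}$ such that
\begin{itemize}
\item[\rm(i)] $h_\eps(y):=G_\eps(y,U_\eps(y))$ satisfies $\nabla^2h_\eps\succeq\frac\eps2I$, and
$h_\eps\to h$ uniformly as $\eps\to0$;
\item[\rm(ii)] $0$ is the only critical point of $U_\eps$, $U_\eps(0)=0$, and
$\nabla^2U_\eps\succeq B_\eps+\frac\eps4I$ near $0$;
\item[\rm(iii)] $\deg\nabla U_\eps=\ind(V,C)$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\Theta_\eps(y,z):=G_\eps(y,f(y,z))$ equals $z+\eps|y|^2/f_z(y,z)+O(\eps^2)$ in the
$C^2$ norm. Take $r$ so small that the following statements hold on $\{|y|,|z|\le4r\}$ for all
small $\eps$. The origin is the only stationary point of $\nabla f$ on $C$. The gradient $\nabla f$
is within $1/4$ of $(0,1)$. Finally,
\begin{equation}\label{theta}
\nabla^2\Theta_\eps[(\dot y,\dot z)]\ge\eps|\dot y|^2\qquad\text{whenever }|\dot z|\le|\dot y|.
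\end{equation}
In the Hessian computations below we treat $h$ as smooth. The resulting convexity statements follow
in general by mollifying $h$, which keeps it convex and $1$-Lipschitz.

The function $u(y):=f(y,h(y))$ is $2$-Lipschitz. Since $f_z>0$, it becomes convex after a fixed
multiple of $|y|^2$ is added. For large $\beta$, its Moreau envelope
\[
U_\eps(y):=\min_{|\eta|\le r}\{u(y-\eta)+\tfrac\beta2|\eta|^2\}
\]
is therefore $C^{1,1}$. The minimizer $\eta(y)$ satisfies $|\eta(y)|\le4/\beta$ and
$\nabla U_\eps(y)=\beta\eta(y)$. We shall choose $\beta=\beta(\eps)\ge1/\eps$.

(i) Since $G_\eps$ increases with $\ell$,
\[
h_\eps(y)=\min_{|\eta|\le4/\beta}\Phi(y,\eta,h(y-\eta)),\qquad
\Phi(y,\eta,z):=G_\eps\big(y,f(y-\eta,z)+\tfrac\beta2|\eta|^2\big).
\]
For $|\eta|\le4/\beta$, the $(y,z)$-block of $\nabla^2\Phi$ is $\nabla^2\Theta_\eps+O(1/\beta)$, the
$\eta$-block is at least $(\beta/2-O(1))I$, and the mixed block is $O(1)$. Since $\Phi_z>0$ and $h$
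is convex, the second derivative of $\Phi(y,\eta,h(y-\eta))$ in the direction $(\dot y,\dot\eta)$ is
at least $\nabla^2\Phi[(\dot y,\dot\eta,\dot z)]$ for some $|\dot z|\le|\dot y|+|\dot\eta|$. Split
$\dot z$ into two parts bounded by $|\dot y|$ and $|\dot\eta|$, and apply \eqref{theta} to the first.
The second derivative is then at least
\[
\eps|\dot y|^2+\tfrac\beta2|\dot\eta|^2
-O\big(|\dot y||\dot\eta|+|\dot\eta|^2+|\dot y|^2/\beta\big)
\ge\tfrac\eps2(|\dot y|^2+|\dot\eta|^2)
\]
once $\beta(\eps)$ is large. Minimizing over $\eta$ gives $\nabla^2h_\eps\succeq\frac\eps2I$. The
convergence follows from $U_\eps\to u$.

(ii) Since $h\ge0$, we have $u(y)\ge f(y,0)\ge-O(|y|^2)$. Hence $\eta(0)=0$, $U_\eps(0)=0$ and
$\nabla U_\eps(0)=0$. If $\nabla U_\eps(y)=0$, then $u(y')\ge u(y)-\frac\beta2|y'-y|^2$ for $y'$ near
$y$, so $(y,h(y))$ is stationary for $\nabla f$ on $\epi h$. By Lemma~\ref{inside} it is a
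stationary point on $C$, and so $y=0$. Finally, $U_\eps=f_\eps(y,h_\eps(y))$ with $h_\eps(0)=0$ and
$\nabla h_\eps(0)=0$. Thus $\nabla^2U_\eps=B_\eps+f_z\nabla^2h_\eps+o(1)$ as $y\to0$, which gives the
stated bound.

(iii) By Lemma~\ref{inside}, the convex sets $C+(D\cap\{z\le s\})$, $0\le s\le1$, have the same
stationary points near $0$. So $\ind(V,C)=\ind(\nabla f,\epi h)$ by (I2). By (i), (ii) and (I1), this
equals $\ind(\nabla f_\eps,\epi h_\eps)$ for small $\eps$. The maps
$(y,z)\mapsto(y,z-sh_\eps(y))$, $0\le s\le1$, carry $\epi h_\eps$ through convex sets to
$\{z\ge0\}$. The transported field has a positive $z$-component, and its $y$-component on $\{z=0\}$
is $\nabla U_\eps$. It can therefore be deformed linearly to $(\nabla U_\eps(y),1)$, and (I3)
applies.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $K\subset\R^n$ be any closed convex pointed cone, and let $\A\in\mathcal T_{m,n}$ be symmetric,
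$m\ge2$. Let $\bar x$ be an isolated solution of ${\rm TCP}(K,q,\A)$ with $\A\bar x^m\ne0$ and
$\A\bar x^{m-1}+q\ne0$. Then $\bar x$ is stable if and only if $\ind(\bar x)\ne0$.

More precisely, if $\ind(\bar x)=0$, then there are a neighborhood $\mathcal U$ of $\bar x$,
polyhedral cones $K_j\to K$, and tensors $\A_j\to\A$ of the form \eqref{affine}, such that
${\rm TCP}(K_j,q,\A_j)$ has no solution in $\mathcal U$.
\end{theorem}

\begin{proof}
By Proposition~\ref{suff}, it is enough to prove the second statement. Fix a small $r$ as in
Lemma~\ref{smooth}, and let $\eps>0$ be small. By Lemmas~\ref{section} and~\ref{smooth}, we have
$\deg\nabla U_\eps=0$. Apply Proposition~\ref{flatten} to $U_\eps$ and $B_\eps$ with a radius
$r_1<r$, and let $\widetilde U$, $k$ and $\Omega$ be the result.

Outside the ball $\{|y|\le r_1\}$, the $C^{1,1}$ function $G_\eps(y,\widetilde U(y))$ equals
$h_\eps$. Inside it, Proposition~\ref{flatten}(i) shows that its Hessian is
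\[
\nabla^2_{yy}G_\eps+\partial_\ell G_\eps\,\nabla^2\widetilde U+O(r_1)
\succeq-B_\eps+(B_\eps+\nu'I)-O(r_1)I.
\]
The constants here do not depend on $r_1$. So, for small $r_1$, the function is strongly convex on
$\{|y|\le2r\}$ and lies within $\eps$ of $h_\eps$. With $r_1$ fixed, choose $c>0$ so small that
\[
\widetilde h_\eps(y):=G_\eps\big(y,\widetilde U(y)+ck(y)\big)
\]
is convex and lies within $2\eps$ of $h_\eps$, that $c\|\Omega\|\le\eps$, and that
\begin{equation}\label{final}
\nabla\widetilde U(y)+c(\nabla k(y)+\Omega y)\ne0\qquad\text{for }|y|\le r.
\end{equation}
The last condition can be met by Proposition~\ref{flatten}(ii) for $|y|\le r_1$, and by
Lemma~\ref{smooth}(ii) for $r_1\le|y|\le r$.

The field
\[
V_\eps:=\nabla f_\eps+(c\Omega y,0)=V+\big((c\Omega-2\eps I)y,\,0\big)
\]
is the section field of a tensor of the form \eqref{affine} within $O(\eps)$ of $\A$. Its
$z$-component is positive on $N=\{|y|\le r,|z|\le r\}$. So a stationary point of $V_\eps$ on
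$\epi\widetilde h_\eps$ in $N$ would lie on the graph and satisfy
\[
0=\nabla_y\big[f_\eps(y,\widetilde h_\eps(y))\big]+c\Omega y
=\nabla\widetilde U(y)+c(\nabla k(y)+\Omega y),
\]
contrary to \eqref{final}. As $\eps\to0$, we have $V_\eps\to V$ and $\widetilde h_\eps\to h$
uniformly, while $N$ stays fixed. Lemma~\ref{patch}, with $\delta_0\to0$, provides the cones, and
Lemma~\ref{section}(i) completes the proof.
\end{proof}

The proof moves both the cone and the tensor. The following example shows that neither perturbation
can be omitted, even for a matrix.

\begin{exam}\label{example}
Take two disjoint closed caps on the unit sphere of $\R^3$. Choose a smooth function on the sphere
that equals $1$ outside compact subsets of their interiors and has $0$ as a regular value. Let its
negative set consist of two discs in the first cap, and of one disc with two holes in the second.
Let $g$ be its positively homogeneous extension of degree $2$. The formula
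$\deg\nabla g=1-\chi(\{g<0\}\cap S^2)$ of \cite{Khi}, where $\chi$ is the Euler characteristic,
gives $\deg\nabla g=0$. Applied to each cap separately, it shows that the map
$\nabla g/|\nabla g|$ on a cap has degree $-2$ or $1$, respectively, over every direction outside
that cap.

Fix $\eps>0$ so small that $|a|^2-\eps g(a)$ is strongly convex, and put
\[
h_0(y):=\max_a\{2\ip{a}{y}-|a|^2+\eps g(a)\}.
\]
In $\R^5$, with $x=(x_0,y,z)$, let $K$ be the cone generated by $\{x_0=1,\ h_0(y)\le z\le1\}$. Let
$\A$ be the symmetric matrix with $\A x^2=x_0^2+2x_0z-2|y|^2$, and let $\bar x=-q=(1,0,0)$. Then
$f=z-|y|^2$. The graph of $h_0$ has slope $2a$ at $y(a)=a-\frac\eps2\nabla g(a)$, and this point is
stationary exactly when $2a-2y(a)=\eps\nabla g(a)$ vanishes. So $\bar x$ is an isolated solution.
Its index is zero, by the computation in Lemma~\ref{smooth}(iii). By Theorem~\ref{main} it is not
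stable.

\emph{The solution survives if $K$ is fixed.} For $(q',\A')\to(q,\A)$, the stationarity equation
becomes $\eps\nabla g(a)+R(a)=d$, where $d\to0$ and $|R(a)|\le o(1)|a|$ near $a=0$. If $d=0$, take
$a=0$. Otherwise the direction of $d$ lies outside one of the caps, and $\eps\nabla g$ has nonzero
degree over $d/|d|$ on a truncated cone over that cap. By homogeneity and the compactness of the
sphere, the equation has a solution with $|a|=O(|d|)$ for all small perturbations.

\emph{The solution survives if $(q,\A)$ is fixed.} Let $C'$ be the section of a nearby cone. By
approximation we may take $C'$ strictly convex. The function
\[
g_{C'}(a):=|a|^2+\min_{(y,z)\in C'}(z-2\ip{a}{y})
\]
is $C^1$ with gradient $2(a-y)$, where $(y,z)$ is the minimizer. Its critical points therefore give
stationary points. As $C'\to C$, it converges to $\eps g$ in the $C^1$ norm near $0$. Since
$\{g<0\}$ is disconnected, the critical point $0$ of $g$ has a nonzero critical group in degree one.
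Such a critical point persists under $C^1$-small perturbations of the function
\cite[Chapter~I]{Cha}.
\end{exam}

\section{Conclusions}\label{concl}

We studied the existence of nearby solutions of the TCP when the cone varies together with the
vector and the tensor. For symmetric tensors on arbitrary closed convex pointed cones, an isolated
solution with $\A\bar x^m\ne0$ and $\bar w\ne0$ is stable exactly when its index is nonzero. A
solution of index zero is destroyed by a nearby polyhedral cone and a change of the tensor
determined by one small matrix, although it may resist each of the two changes alone. For
nonsymmetric tensors, and for solutions with $\bar w=0$, we proved the criterion only after padding
the problem to dimension $2n$. We do not know whether the padding can be dropped in those cases.
Solutions with $\A\bar x^m=0$ are not covered.

\end{document}
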